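# Newton's Method for Convex Inequalities and the Choice of Norm

Claude

*Autonomous unpublished manuscript*

*Abstract.* Newton's method for inequalities moves to a nearest solution of the linearized system, and its local theory holds in any norm. We determine the norms on $\mathbb R^n$ for which the method, undamped or with a fixed damping factor, converges from every starting point for every solvable system of differentiable convex inequalities. They are the Euclidean norms and, when $n=2$, the smooth norms. In every other norm the method has a cycle for a single inequality describing an ellipsoid, ties among nearest points being suitably broken. In every non-Euclidean norm with $n\ge3$, the undamped method also diverges from an open set of starting points for some smooth convex inequality, however ties are broken.

## 1. Introduction

In [Pshenichnyi (1970)], [Robinson (1972)] and [Daniel (1973)], a system of inequalities and equations is solved by linearizing it at the current point and moving to a nearest solution of the linearized system. The local theory does not depend on the norm in which "nearest" is understood. Robinson works in a reflexive Banach space. Daniel uses the Euclidean norm, but points out that the $l_1$ and $l_\infty$ norms would serve equally and would make each step a linear program. General norms are also admitted in [Burke and Ferris (1995)] and [Polyak and Tremba (2020)].

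All of these results need a regularity hypothesis, together with a good starting point or a control of the step length. For convex systems and the Euclidean norm none of this is needed: the method converges whenever a solution exists. That fact goes back to [Polyak (1969)] and [Robinson (1976)]. It does not extend to the norms suggested by Daniel. For the ellipse

$$(1.1)\qquad \xi_1^2+\tfrac19\xi_2^2-1\le0,$$

the $l_1$ Newton step carries $(1,6)$ to $(-1,6)$ and back again. A linear change of variables gives the same example for $l_\infty$.

One might blame the corners of the unit ball. We shall show that this explanation is correct in the plane and wrong in every higher dimension. For $n\ge3$, *every* norm that does not come from an inner product admits a Newton cycle for some ellipsoid, however smooth the norm is and however close to Euclidean. No fixed damping factor removes the difficulty. Global convergence of Newton's method for convex inequalities therefore characterizes inner product spaces.

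For one inequality the method is steepest descent in the given norm with Polyak's step length. Convex examples on which the $l_\infty$ direction fails were given in [Karimireddy et al. (2019)], and products of nearest-point maps in normed spaces were studied in [Stiles (1965)]. Our problem differs from the latter in that the sets on which one projects cannot be chosen freely: they must all be linearizations of one convex function. We know of no earlier determination of the admissible norms.

We consider the system

$$(1.2)\qquad f(x)\le0,\qquad g(x)=0$$

on $\mathbb R^n$, $n\ge2$, where $f$ has finitely many convex, continuously differentiable components and $g$ is affine. The solution set $S$ is assumed nonempty.

We fix a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and call it *Euclidean* if it comes from some inner product. A linear functional $v$ *supports* a vector $h\ne0$ if $\|v\|_*=1$ and $v(h)=\|h\|$. The norm is *smooth* if each $h\neq0$ has only one supporting functional, which then depends continuously on $h$. We shall use the following classical result.

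(1.3) **Theorem** [Kakutani (1939)]. If $n\ge3$ and every two-dimensional subspace is the range of a linear projection of norm one, then the norm is Euclidean.

Section 2 describes the algorithm and treats the cases in which it converges. Section 3 constructs the cycles, and Section 4 the divergent sequences. The main result is assembled in Section 5.

## 2. The Algorithm

Fix a damping factor $\omega$ with $0<\omega\le1$. Given $x_k$, let $S_k$ be the set of $x$ solving

$$(2.1)\qquad f(x_k)+f'(x_k)(x-x_k)\le0,\qquad g(x)=0.$$

Choose $\hat x_k$ to minimize $\|x-x_k\|$ over $S_k$, and put

$$(2.2)\qquad p_k=x_k-\hat x_k,\qquad x_{k+1}=x_k-\omega p_k.$$

Daniel's method is the case $\omega=1$. By convexity $S\subset S_k$, so the step always exists. Any sequence so obtained is a *Newton sequence*; it is determined by $x_0$ if the norm is strictly convex. A *cycle* is a nonconstant periodic Newton sequence.

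If $p_k\ne0$, we separate $S_k$ from the open ball of radius $\|p_k\|$ about $x_k$. This gives a functional $v_k$ such that

$$(2.3)\qquad v_k\text{ supports }p_k,\qquad v_k(\hat x_k-z)\ge0\quad\text{for all }z\in S.$$

Also $f(x_k)\le f'(x_k)p_k$ and $g(x_k)=g'p_k$. Hence, if $p_k\to0$, every cluster point of the sequence lies in $S$.

For a single inequality and a point with $f(x)>0$, the point $x-h$ is a possible successor of $x$ exactly when

$$(2.4)\qquad f'(x)=\mu v,\quad \mu>0,\quad v\text{ supports }h,\quad \mu\|h\|=\omega f(x).$$

The Euclidean case of the next result is the known one. For the plane we use the antinorm, whose connection with nearest-point maps is due to [Karlovitz (1972)]; see also [Martini and Swanepoel (2006)].

(2.5) **Proposition.** If the norm is Euclidean, or if $n=2$ and the norm is smooth, then every Newton sequence converges to a point of $S$.

*Proof.* We first find a strictly convex norm $N$ such that

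$$(2.6)\qquad N(y+tp)\ge N(y)\quad\text{for all }t,\text{ whenever }v\text{ supports }p\text{ and }v(y)=0.$$

In the Euclidean case take $N=\|\cdot\|$. In the plane let $[y,p]$ be the determinant and put $N(y)=\|[y,\cdot\,]\|_*$. This norm is strictly convex because $\|\cdot\|$ is smooth. If $v(y)=0$, then $[y,\cdot\,]=cv$ for some $c$, and

$$N(y+tp)\ge\frac{|[y+tp,p]|}{\|p\|}=|c|=N(y).$$

Suppose that $v$ supports $p$ and that $v(x-z)\ge\|p\|$. By Eq. (2.6), the convex function $t\mapsto N(x-z-tp)$ has a minimum at $t=v(x-z)/\|p\|\ge1$. It is constant on no interval, so $N(x-z-\omega p)<N(x-z)$.

By Eq. (2.3), $N(x_k-z)$ is therefore nonincreasing for each $z\in S$. If $p_k$ did not tend to zero, a subsequence of $(x_k,p_k,v_k)$ would converge to a triple $(x,p,v)$ of the kind just considered. Then $N(x-z-\omega p)$ and $N(x-z)$ would be two different limits of $N(x_k-z)$.

Thus $p_k\to0$, and the bounded sequence has a cluster point $z\in S$. For this $z$, $N(x_k-z)$ decreases to zero. Q.E.D.

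For other norms a part of this result remains. Let $|\cdot|$ be a Euclidean norm with

$$(2.7)\qquad |x|\le\|x\|\le\Delta|x|.$$

(2.8) **Proposition.** Let Eq. (2.7) hold with $\Delta>1$, and let $S$ contain the Euclidean ball of radius $\rho$ about $z$. Every Newton sequence with

$$|x_0-z|<\rho\Delta/\sqrt{\Delta^2-1}$$

converges to a point of $S$. For each $\Delta$, no larger radius is valid for all norms satisfying Eq. (2.7).

*Proof.* Write $1/\Delta=\cos\alpha$, so that the stated radius is $\rho/\sin\alpha$. We may assume $R=|x_0-z|>\rho$.

Regard $v_k$ as a vector. Since $|v_k|\le\Delta$ and $v_k(p_k)\ge|p_k|$, the angle between $v_k$ and $p_k$ is at most $\alpha$. By Eq. (2.3), every $y$ between $x_k$ and $\hat x_k$ satisfies $v_k(y-z)\ge\rho|v_k|$. So long as $|y-z|\le R$, the angle between $p_k$ and $y-z$ is thus at most
$$\beta=\alpha+\arccos(\rho/R)<\pi/2.$$
It follows that $|x_{k+1}-z|\le|x_k-z|-|x_{k+1}-x_k|\cos\beta$. The sequence has finite length, and its limit lies in $S$.

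For the last assertion, take as unit ball the convex hull of the Euclidean ball of radius $1/\Delta$ and the points $\pm e_1$. Both functionals $e_1\pm(\tan\alpha)e_2$ support $e_1$. Let
$$f(x)=|\xi_1|\cos\alpha+\xi_2\sin\alpha-\rho,$$
with $|\xi_1|$ convexly smoothed on $|\xi_1|<\varepsilon/2$. For small $\varepsilon$, $S$ contains the ball of radius $\rho$ about $0$. By Eq. (2.4), the points $\pm\varepsilon e_1+te_2$ form a cycle when $t\sin\alpha=\rho+(2/\omega-1)\varepsilon\cos\alpha$. Now let $\varepsilon\to0$. Q.E.D.

*Remark.* Suppose that the norm changes from step to step, with constants $\Delta_k$ in Eq. (2.7) satisfying $\prod\Delta_k<\infty$. Then every Newton sequence converges to a solution. Indeed, the projection along $p_k$ onto $\ker v_k$ has Euclidean norm at most $\Delta_k$, so that $|x_{k+1}-z|\le\Delta_k|x_k-z|$ for $z\in S$. Hence $|x_k-z|$ converges, and the compactness argument of Proposition (2.5) applies with $N=|\cdot|$. With the polyhedral norms of [Ben-Tal and Nemirovski (2001)], step $k$ is a linear program with $O(n\log(k+2))$ additional constraints and variables.

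## 3. Cycles for a Quadratic Inequality

We first construct a cycle on a line or a plane, for a quadratic that is positive there. The following lemma then extends the quadratic to the whole space so that the inequality becomes solvable.

(3.1) **Lemma.** Let the points $x_k$ be affinely independent, with affine hull $\Pi$ and direction space $E$. Let the functionals $w_k$ on $\mathbb R^n$ be linearly independent. Let $F$ be a strictly convex quadratic on $\Pi$ with $F'(x_k)=w_k|_E$. Then for every $c<\min F$ there is a strictly convex quadratic $f$ on $\mathbb R^n$ with
$$f|_\Pi=F,\qquad f'(x_k)=w_k,\qquad \min f=c.$$

*Proof.* Let $\Phi$ be the affine map on $\Pi$ with $\Phi(x_k)=w_k$, so that $\Phi(x)|_E=F'(x)$. Let $y$ minimize $F$, and put $w=\Phi(y)$. Then $w$ vanishes on $E$. It is not zero, since it is an affine combination of independent functionals.

Let $E'$ be the common null space of the functionals $\Phi(x)-w$, $x\in\Pi$. Because $F''$ is nonsingular, $\mathbb R^n=E\oplus E'$. Choose a Euclidean norm on $E'$ and define

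$$f(x+z)=F(x)+w(z)+\tfrac12\tau|z|^2,\qquad x\in\Pi,\ z\in E'.$$

For $x\in\Pi$, the derivative $f'(x)$ agrees with $\Phi(x)$ on both $E$ and $E'$. Since $w|_{E'}\ne0$, the minimum of $f$ takes every value below $F(y)$ as $\tau$ ranges over $(0,\infty)$. Q.E.D.

In the next two lemmas the norm is smooth, $\beta=\omega/2$, and indices are taken modulo 3. For a nondegenerate triangle $x_0,x_1,x_2$, put $h_k=x_k-x_{k+1}$ and $s_k=\|h_k\|$. Let $v_k$ support $h_k$, and set

$$(3.2)\qquad \gamma_k=1+\beta\,v_k(h_{k-1})/s_k.$$

We call the triangle *balanced* if all $\gamma_k>0$ and $\gamma_0\gamma_1\gamma_2=(1-\beta)^3$.

(3.3) **Lemma.** Let the triangle be balanced, with $v_0,v_1,v_2$ linearly independent. Then its plane $\Pi$, with direction space $E$, carries a strictly convex quadratic $F$ with $\min F>0$ and
$$F'(x_k)=w_k|_E,\qquad\text{where } w_k=\omega F(x_k)v_k/s_k.$$

*Proof.* Since the triangle is balanced, there are numbers $F_k>0$ with $(1-\beta)F_k=\gamma_{k+1}F_{k+1}$. Put $w_k=\omega F_kv_k/s_k$. Then

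$$(3.4)\qquad \tfrac12(w_k+w_{k+1})(h_k)=\beta F_k+(\gamma_{k+1}-1)F_{k+1}=F_k-F_{k+1}.$$

Consider the affine field of functionals on $\Pi$ that takes the value $w_k|_E$ at $x_k$. By Eq. (3.4), its integral from $x_{k+1}$ to $x_k$ is $F_k-F_{k+1}$. Its integral around the triangle vanishes, so its linear part $A$ is symmetric. It is therefore the derivative of a quadratic $F$ with $F(x_k)=F_k$.

We show that $A$ is positive definite. By Eq. (3.4),

$$A(h_k,h_k)=(w_k-w_{k+1})(h_k)=2\big(F_{k+1}-(1-\omega)F_k\big),$$

and this is positive when $F_k$ is the smallest of the three values. Next, $h_0\wedge h_1=h_1\wedge h_2=h_2\wedge h_0$. The determinant of $A$ in the basis $h_0,h_1$ is therefore

$$\big((w_0-w_1)\wedge(w_1-w_2)\big)(h_0,h_1)=\sum_k(w_k\wedge w_{k+1})(h_k,h_{k+1}).$$

The $k$th term is a positive multiple of $s_ks_{k+1}-v_k(h_{k+1})v_{k+1}(h_k)$, which is nonnegative. If it vanished, one of $\pm v_k$ would support $h_{k+1}$. Smoothness would give $v_{k+1}=\pm v_k$, contrary to independence. Hence $A$ is positive definite.

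By Eq. (2.4), the triangle is a cycle for $F\le0$ in the plane $\Pi$, whose norm is smooth. Proposition (2.5) shows that this inequality has no solution. Thus $\min F>0$. Q.E.D.

(3.5) **Lemma.** Let $n\ge3$, and let the norm be smooth and not Euclidean. Then some balanced triangle has linearly independent functionals $v_0,v_1,v_2$.

*Proof.* Suppose not. Fix a two-dimensional subspace $E$, and let $v_a$ be the functional on $\mathbb R^n$ that supports the unit vector $a\in E$. We shall show that these functionals span a space of dimension two.

Call an arc of the unit circle of $E$ *narrow* if $\|v_a-v_b\|_*<1$ for all $a,b$ in it. On such an arc $v_a(b)>0$; in particular the arc is less than a half circle.

Take distinct $a,b$ in a narrow arc and $0<t<1$. Consider the triangle with

$$h_0=ta,\qquad h_1=(1-t)b,\qquad h_2=-h_0-h_1.$$

The unit vector $c=-h_2/s_2$ lies strictly between $a$ and $b$, and Eq. (3.2) gives

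$$\gamma_0=1-\beta-\beta\,\frac{1-t}{t}\,v_a(b),\qquad \gamma_1=1+\beta\,\frac{t}{1-t}\,v_b(a),$$

$$\gamma_2=1-\beta\,\frac{(1-t)v_c(b)}{t\,v_c(a)+(1-t)v_c(b)}.$$

Here $\gamma_1\ge1$ and $1-\beta\le\gamma_2\le1$. The product $\gamma_0\gamma_1\gamma_2$ is continuous in $t$. It tends to $-\infty$ as $t\to0$ and to $+\infty$ as $t\to1$. So the triangle is balanced for some $t$, and for that $t$ the functionals $v_a,v_b,v_c$ are dependent.

If $v_a\ne v_b$, these two are independent, and $v_c$ lies in their span. If $v_a=v_b$, this functional also supports $c$. In either case we have found $c$ strictly between $a$ and $b$ with $v_c\in\operatorname{span}(v_a,v_b)$.

Now take a closed narrow arc, and let $W$ be the span of the functionals at its two ends. The points $c$ of the arc with $v_c\in W$ form a closed set containing the ends. By what we have just proved, this set has no gaps. Hence the functionals along any closed narrow arc span at most two dimensions.

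To pass to the whole circle, parametrize it by an angle $\theta$ and write $v(\theta)$ for the supporting functional. Suppose that the $v(\theta)$ span three or more dimensions. Let $\theta_1$ be the largest number such that $v([0,\theta_1])$ spans at most two. Let $\theta_0\ge0$ be the smallest number such that $v$ is constant on $[\theta_0,\theta_1]$. For small $\delta$ the arc $[\theta_0-\delta,\theta_1+\delta]$ is narrow, so $v$ maps it into a space $W$ of dimension at most two.

If $\theta_0=0$, this contradicts the choice of $\theta_1$. If $\theta_0>0$, take $\delta<\theta_0$. Then $v$ has two independent values on $[\theta_0-\delta,\theta_1]$, and they span both $W$ and the span of $v([0,\theta_1])$. We obtain the same contradiction.

Thus the $v_a$ span a space of dimension two, and their common null space $Z$ is a complement of $E$. For $e\ne0$ in $E$ and $z\in Z$, let $v$ support $e$. Then
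$$\|e+z\|\ge v(e+z)=\|e\|.$$
The projection onto $E$ along $Z$ has norm one. Since $E$ was arbitrary, Theorem (1.3) makes the norm Euclidean, a contradiction. Q.E.D.

(3.6) **Proposition.** Suppose that the norm is not smooth, or that $n\ge3$ and it is not Euclidean. Then for every $c\le0$ there is a strictly convex quadratic $f$ with $\min f=c$ such that $f\le0$ has a cycle of period two or three.

*Proof.* Suppose first that a unit vector $h$ has two distinct supporting functionals $v,v'$. They are independent, since both equal 1 at $h$. Put

$$x_0=\tfrac12h,\quad x_1=-\tfrac12h,\quad w_0=v,\quad w_1=-v',\quad F(th)=t^2+\tfrac1\omega-\tfrac14,$$

and apply Lemma (3.1). At both points $f=1/\omega$, and Eq. (2.4) holds with $\mu=1$.

If the norm is smooth, apply Lemmas (3.5), (3.3) and (3.1) in turn. Eq. (2.4) then holds at each vertex of the triangle. Q.E.D.

## 4. Divergence from an Open Set

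The cycles just constructed need not be attracting, and they may depend on a choice among nearest points. We now obtain a failure that has neither limitation. Throughout this section $n\ge3$ and $\omega=1$.

For vectors $d_0,d_1,d_2$ and functionals $v_0,v_1,v_2$, let $G$ be the matrix with entries $G_{jk}=v_j(d_k)$. In a Euclidean norm, with $v_k$ supporting $d_k$, this is a Gram matrix.

(4.1) **Lemma.** If the norm is not Euclidean, there are unit vectors $d_k$ and functionals $v_k$ such that $v_k$ supports $d_k$ and no other unit vector, and $\det G<0$.

*Proof.* Suppose that $\det G\ge0$ whenever each $v_k$ supports the unit vector $d_k$. Let $E$ be a two-dimensional subspace. Choose unit vectors $d_0,d_1\in E$ spanning a parallelogram of largest area. Their coordinate functionals have norm one on $E$; extend them to functionals $v_0,v_1$ of norm one. Then
$$Px=v_0(x)d_0+v_1(x)d_1$$
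is a projection onto $E$. If $v$ supports a unit vector $d$, the determinant formed with this third pair equals $v(d-Pd)$.

Let $e\in E$, $0\ne z\in\ker P$ and $t>0$. It follows that $v(z)\ge0$ for every $v$ supporting $e+tz$. Hence $\|e+tz\|$ is nondecreasing for $t\ge0$, and $P$ has norm one. This contradicts Theorem (1.3). So some triple has $\det G<0$.

The unit vectors supported by $v_k$ form the subdifferential of $\|\cdot\|_*$ at $v_k$. This set is the convex hull of the limits of gradients of $\|\cdot\|_*$ at nearby points of differentiability [Rockafellar (1970), Theorem 25.6]. Since $\det G$ is linear in each $d_k$, we may replace the $d_k$, one at a time, by such limits and keep $\det G<0$. Finally we move each $v_k$ to a nearby point of differentiability on the dual sphere, and $d_k$ to the corresponding gradient. Q.E.D.

(4.2) **Lemma.** Suppose that

$$G_{kk}=1,\qquad |G_{jk}G_{kj}|\le1,\qquad |G_{01}G_{12}G_{20}|\le1,\qquad \det G<0.$$

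Put $P_kx=x-v_k(x)d_k$ and $M=P_2P_1P_0$. Then $M$ has a simple eigenvalue $\lambda>1$, and its other eigenvalues have modulus at most 1.

Let $z_0$ be an eigenvector for $\lambda$, and let $z_{k+1}=P_kz_k$, the indices of $P,v,d$ being taken modulo 3. There is a convex $C^\infty$ function $f$ with the following properties.

(i) $f'$ is bounded and Lipschitz, $\min f<0$, and $\{f\le0\}$ is bounded.

(ii) For $k=0,1,2$ there is an open cone $C_k\ni z_k$ such that, at all points of $C_k$ far enough from the origin, $f$ is positive and equals a fixed multiple of $v_k$.

*Proof.* The space is the direct sum of $\operatorname{span}(d_0,d_1,d_2)$ and $\bigcap\ker v_k$. On the second summand $M$ is the identity. On the first, in the basis $d_k$, it is the Gauss–Seidel iteration matrix of $G$. Write $G=I+L+U$, with $L$ strictly lower and $U$ strictly upper triangular. The characteristic polynomial on the first summand is

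$$\det\big(t(I+L)+U\big)=t\,(t^2+bt+G_{01}G_{12}G_{20})$$

for some $b$. Its value at $t=1$ is $\det G<0$, so it has a root $\lambda>1$. The other roots are $0$ and $G_{01}G_{12}G_{20}/\lambda$.

We have $z_{k+3}=\lambda z_k$. We claim that $y_k=v_k(z_k)$ is not zero. Otherwise $z=z_{k+1}=z_k$ satisfies $P_jP_iz=\lambda z$, where $i=k+1$ and $j=k+2$. Then $v_j(z)=0$, and applying $v_i$ gives $\lambda v_i(z)=G_{ij}G_{ji}v_i(z)$. So $v_i(z)=0$ as well, and $P_jP_iz=z$, which is impossible. Changing the signs of pairs $(d_k,v_k)$ if necessary, we may assume $y_k>0$.

Now $v_{k-1}(z_k)=0$, while

$$v_{k+1}(z_k)=\lambda^{-1}v_{k+1}(z_{k+3})=-\lambda^{-1}G_{k+1,k+2}\,y_{k+2}.$$

The three numbers $\alpha_k=|v_{k+1}(z_k)|/y_k$ therefore have product $|G_{01}G_{12}G_{20}|/\lambda<1$. We can choose $\mu_0,\mu_1,\mu_2>0$ with $\alpha_k\mu_{k+1}<\mu_k$ cyclically. Then at $z_k$ the functional $\mu_kv_k$ is strictly larger than the other two.

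Take $\delta>0$ with $\delta\|z_k\|<\mu_ky_k$ for $k=0,1,2$, and put

$$\varphi(x)=\max\{\mu_0v_0(x),\ \mu_1v_1(x),\ \mu_2v_2(x),\ \delta\|x\|-1\}.$$

This function is convex and Lipschitz, and equals $\mu_kv_k$ on a cone about $z_k$. It takes negative values because the $v_k$ are independent. Let $f$ be its convolution with an even mollifier of small support. Such a convolution does not decrease a convex function and leaves linear functions unchanged. Hence (i) and (ii) hold. Q.E.D.

(4.3) **Proposition.** Let the norm be non-Euclidean. There are a convex $C^\infty$ function $f$ satisfying (i) of Lemma (4.2), a nonempty open set $\mathcal U$, and $\varepsilon>0$ with the following property. If $\tilde f$ is convex and continuously differentiable, and

$$|\tilde f(0)-f(0)|+\sup_x\|\tilde f'(x)-f'(x)\|_*\le\varepsilon,$$

then $\tilde f\le0$ is solvable, but every Newton sequence for it that starts in $\mathcal U$ tends to infinity geometrically.

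*Proof.* Take the triple of Lemma (4.1). All $|G_{jk}|\le1$, so Lemma (4.2) applies. Solvability for small $\varepsilon$ follows from $\min f<0$. Shrinking the cones, we may assume $f(x)\ge c\|x\|$ far out in each $C_k$, with $c>0$.

By Eq. (2.4), a successor of such a point $x$ has the form
$$x-\tilde f(x)\,d/\|\tilde f'(x)\|_*,$$
where $d$ is a unit vector supported by $\tilde f'(x)/\|\tilde f'(x)\|_*$. Since $v_k$ supports only the unit vector $d_k$, compactness shows that $d\to d_k$ uniformly as $\varepsilon\to0$. Thus every successor differs from $P_kx$ by at most $\eta\|x\|$, where $\eta\to0$ with $\varepsilon$.

Write $\mathbb R^n=\mathbb Rz_0\oplus Y$ with $Y$ invariant under $M$. Choose a norm $N$ on $Y$ and $\lambda_1<\lambda$ with $N(My)\le\lambda_1N(y)$. Let

$$\mathcal U=\{tz_0+y:\ t>T,\ y\in Y,\ N(y)<\kappa t\}.$$

Fix $\kappa$ small and $T$ large. For small $\varepsilon$, a point $tz_0+y$ of $\mathcal U$ and its first two successors lie far out in $C_0$, $C_1$ and $C_2$ respectively. The third successor is $t'z_0+y'$, with

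$$t'\ge(\lambda-\eta')t,\qquad N(y')\le(\lambda_1\kappa+\eta')t,$$

where $\eta'\to0$ with $\varepsilon$. Choose $\varepsilon$ so small that $\lambda-\eta'>1$ and $\lambda_1\kappa+\eta'<\kappa(\lambda-\eta')$. Then every three steps return the sequence to $\mathcal U$ and multiply $t$ by at least $\lambda-\eta'$. Q.E.D.

Lemma (4.2) uses the pairs $(d_k,v_k)$ only through $G$. It therefore also restricts rules for solving the linearized inequality that do not come from a norm.

(4.4) **Proposition.** Let $d$ be a continuous map from the nonzero functionals to $\mathbb R^n$, with $v(d(v))=1$ and $d(tv)=d(v)/t$ for $t\ne0$. Suppose that the iteration
$$x_{k+1}=x_k-f(x_k)\,d(f'(x_k)),$$
stopped when $f(x_k)\le0$, converges from every starting point for every convex $C^\infty$ function $f$ that takes a negative value. Then $d(v)=Bv/v(Bv)$ for an invertible linear map $B$.

*Proof.* Let $v_0,v_1$ be independent, $d_j=d(v_j)$, and $\kappa=v_0(d_1)v_1(d_0)$. We first show that $-1\le\kappa<1$.

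If $\kappa\ge1$, choose the sign of $v_1$ so that $v_1(d_0)<0$, and mollify $\max\{v_0,v_1\}$. Start where $v_1=0$ and $v_0=t$ is large. Two steps lead to a point where $v_1=0$ and $v_0=\kappa t$, so the sequence does not converge.

If $\kappa<-1$, mollify $\max\{|v_0|,|v_1|\}-1$. Start where $|v_1|\le1$ and $|v_0|=t$ is large. Two steps lead to a point where $|v_1|=1$ and $|v_0|\ge|\kappa|t-C$, with $C$ independent of $t$. The sequence diverges.

Next suppose that some triple, with $d_k=d(v_k)$, has $\det G<0$. The product of $|G_{01}G_{12}G_{20}|$ and $|G_{10}G_{21}G_{02}|$ is at most 1. After reversing the order if necessary, Lemma (4.2) applies, and a large multiple of $\{z_k\}$ is a divergent sequence of iterates. Hence $\det G\ge0$ for all triples.

Let $Q$ be the projection onto $\ker v_0\cap\ker v_1$ along $\operatorname{span}(d_0,d_1)$; it exists because $\kappa\ne1$. For a third functional $v$,
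$$\det G=(1-\kappa)\,v(Qd(v)).$$
Take $v=u+tw$, with $0\ne u\in\operatorname{span}(v_0,v_1)$ and $w$ arbitrary. Then $t\,w(Qd(u+tw))\ge0$ for small $t$ of either sign. By continuity $w(Qd(u))=0$ for every $w$, and so $d(u)\in\operatorname{span}(d_0,d_1)$.

Thus $d$ induces a continuous map of projective spaces that sends lines into lines. It is injective, since $\kappa\neq1$. By invariance of domain it is bijective and sends lines onto lines. The fundamental theorem of projective geometry now provides $B$. Q.E.D.

## 5. The Main Result

We can now state the classification.

(5.1) **Theorem.** Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $n\ge2$, and let $0<\omega\le1$. For the algorithm of Eqs. (2.1) and (2.2), the following are equivalent.

(a) The norm is Euclidean, or $n=2$ and the norm is smooth.

(b) For every solvable convex system of the form of Eq. (1.2), every Newton sequence converges to a solution.

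(c) No inequality $f\le0$, with $f$ a strictly convex quadratic and $\min f<0$, has a cycle of period two or three.

(d) For every positive definite quadratic form $f$, every Newton sequence for $f\le0$ that starts close enough to the origin converges to the origin.

If these conditions fail, $n\ge3$ and $\omega=1$, then there is a convex $C^\infty$ inequality, with a bounded solution set and a strictly feasible point, for which every Newton sequence starting in a certain nonempty open set tends to infinity. This behavior persists under the perturbations described in Proposition (4.3).

*Proof.* Proposition (2.5) shows that (a) implies (b), and (b) clearly implies (c) and (d).

Suppose that (a) fails. Proposition (3.6) with $c=-1$ contradicts (c). With $c=0$ it gives, after a translation, a cycle for a positive definite quadratic form. By homogeneity, every positive multiple of this cycle is again a cycle, so (d) fails. The last assertions are Proposition (4.3). Q.E.D.

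*Remark.* The theorem does not conflict with [Daniel (1973)], where the linearized system must be strictly solvable and the first step must be small. Parts (c) and (d) show that, for convex systems, neither a good starting point nor a regularity hypothesis can be dispensed with in general, except in the norms listed in (a).

*Remark.* Applied to $f-\min f\le0$, the algorithm is steepest descent with Polyak's step length and the exact optimal value. So this method cycles on a strictly convex quadratic in every norm not listed in (a). The cycle involves no ties for $l_1$, for $l_\infty$, or for the spectral norm on matrices with at least two rows and two columns. To see this, take $h$ in Proposition (3.6) to be a vertex of the unit ball, or the matrix with ones on the diagonal and zeros elsewhere. Then choose $v,v'$ to support no other unit vector.

*Remark.* The characterization extends to the setting of [Robinson (1972)]. Let $X$ be a real Banach space of dimension at least three. If $X$ is a Hilbert space, the proof of Proposition (2.8) with $\Delta=1$ gives convergence in norm, from every starting point, whenever $S$ has an interior point.

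Otherwise the parallelogram law fails, and $X$ has a non-Euclidean subspace $E$ of dimension three. Take the quadratic $f$ and the cycle of Proposition (3.6) in $E$, with $c=-1$. Complete its independent supporting functionals to a basis of $E^*$, and extend the basis to $X$ without increasing norms. The extensions define a projection $\pi$ onto $E$. By Eq. (2.4), the solvable convex inequality $f\circ\pi\le0$ has the same cycle.

*Remark.* We do not know whether the open set of divergence can always be obtained with a quadratic, or with damping. Nor do we know which nonsymmetric maps $B$ in Proposition (4.4) give a globally convergent method.
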